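\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On domains of attraction of LSE in regression models for isotropic random fields on spheres and hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider least squares estimators (LSE) on expanding spheres and other compact piecewise smooth hypersurfaces in $\R^d$, $d\ge2$. The errors are a function, of Hermite rank $\kappa$, of a homogeneous isotropic Gaussian field in $\R^d$ whose covariance $B$ is only assumed to be continuous and to tend to zero. We show that in this setting the classical sufficient conditions of Breuer--Major and Dobrushin--Major type are necessary. For $\kappa\ge2$, the LSE is asymptotically normal if and only if $\int_0^r|B(t)|^\kappa t^{d-2}\dd t$ varies slowly, and it has the standard rate if and only if this integral is bounded. Otherwise, if the estimators converge for all polynomial regressors under a common non-trivial normalization, then $B$ varies regularly and the limits are of Hermite type. For $\kappa=1$ we describe the regressors with non-zero mean for which asymptotic normality can fail. On the sphere these are exactly the constants.
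\end{abstract}

\noindent\textbf{AMS classification:} 60G60, 60F05, 62H11, 62J05.

\section{Introduction}

Regression with spatially dependent errors observed on a large surface arises in cosmology and in the earth sciences. Its theory for isotropic fields on spheres goes back to \cite{Yadr,IvLeo}. If the errors are a function $G(\eta)$ of a Gaussian field, then the error of the least squares estimator (LSE) is a weighted integral of $G(\eta)$, and its limit may or may not be Gaussian. This article determines exactly when it is.

Two kinds of sufficient conditions are classical. Let $\kappa$ be the Hermite rank of $G$ and let $B$ be the covariance of $\eta$. By Breuer and Major \cite{BM}, the limit is Gaussian if $|B|^\kappa$ is summable. Their Theorem~$1'$ allows the partial sums of $|B|^\kappa$ to vary slowly, under an additional condition on the signed sums. By Dobrushin and Major \cite{DM} and Taqqu \cite{Taq}, the limit is of Hermite type if $B$ varies regularly and decays slowly enough.

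For solid observation windows the Breuer--Major conditions are not necessary. Maini and Nourdin \cite{MN} proved a central limit theorem for isotropic fields under a sufficient spectral condition, which covers even ranks and most cases of rank one and permits a polynomial growth of $\int|B|^\kappa$. Gass \cite[Section 1.1.2]{Gass} noted that a spectral condition separating the Gaussian from the non-Gaussian regime is missing. He also asked whether the distinction depends only on the spectral measure near the origin.

For the LSE on spheres, Anh, Olenko and Vaskovych \cite{AOV} obtained Hermite-type limits and bounds for the rate of convergence, building on \cite{ALOV,OV}. They assumed that both the covariance and the spectral density vary regularly. They conjectured that their results extend to other surfaces and supported this by simulations on cubes.

We impose no regularity on the spectral measure. It may be singular or atomic away from zero, and the covariance may oscillate. The surface is any compact piecewise smooth hypersurface and the regressor is any non-zero square integrable function. For $\kappa\ge2$ we prove that the LSE is asymptotically normal, under any normalization, if and only if
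\[
D(r)=\int_0^r|B(t)|^\kappa t^{d-2}\dd t
\]
varies slowly. Thus $D$ plays the role of the truncated second moment in the Feller--Khinchin--L\'evy theorem. The criterion depends on neither the surface nor the regressor, and it holds for odd $\kappa$ too, where cancellations might be expected. The standard rate is attained if and only if $D$ is bounded. If $D$ does not vary slowly, then convergence for all polynomial regressors under a common non-trivial normalization is equivalent to regular variation of $B$. Finally, for $\kappa=1$ and regressors with non-zero mean, asymptotic normality holds for all fields and all $G$ exactly under a condition of Pompeiu type.

These results answer the question of \cite{Gass} for isotropic fields on hypersurfaces. Only the spectrum near the origin matters if $\kappa\ge3$, but not if $\kappa=2$. They also confirm the part of the conjecture in \cite{AOV} that concerns limit distributions. We are not aware of earlier necessary conditions for this class of fields.

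The converse theorems are possible because the spectral measure is a mixture of uniform measures on spheres, which have the same dimension as the observed surface. This excludes cancellations in the variance, and it prevents high frequencies from accumulating variance at large distances. We use several known ideas. Bounding $\int|B|^\kappa$ through the decay of Bessel functions is due to \cite{MN}. Lower bounds for variances through convolution powers of the spectral measure are used in \cite{Gass}. Our estimate of contractions follows \cite[Chapter 7]{NP}. The sufficiency part of Theorem~\ref{th3} is a variant of \cite{DM,OV,AOV}.

Section~\ref{sec1} contains definitions and known tools. The results are stated in Section~\ref{sec2} and proved in Section~\ref{sec3}. Section~\ref{sec4} gives examples and Section~\ref{sec5} lists open problems.

\section{Definitions}\label{sec1}

Throughout, $d\ge2$ and $n=d-1$. We write $\|\cdot\|$ for the Euclidean norm, $S(r)\subset\R^d$ for the centred sphere of radius $r$, and $\omega_n$ for the area of the unit sphere of $\R^n$, with $\omega_1=2$. Positive constants $c,C$ may change from line to line. They never depend on the radius $r$ or the chaos order $q$. The notation $f\asymp g$ means $cg\le f\le Cg$.

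Let $\theta,\theta'$ be independent and uniform on $S(1)$, and let $\bar\theta\in\R^n$ consist of the first $n$ coordinates of $\theta$. Then
\begin{equation}\label{caps}
\PP(\|\bar\theta\|\le s)\asymp\PP(\|\theta+\theta'\|\le s)\asymp s^n,\qquad 0<s\le1 .
\end{equation}

\begin{definition}
A \emph{compact piecewise smooth hypersurface} is a finite union of images of $[0,1]^n$ under $C^\infty$ embeddings into $\R^d$, each defined on a neighbourhood of the cube. The $n$-dimensional Hausdorff measure is denoted by $\sigma$.
\end{definition}

Spheres and boundaries of cubes are examples.

Let $\eta(x)$, $x\in\R^d$, be a measurable, mean-square continuous, homogeneous and isotropic Gaussian field with zero mean and unit variance. Its spectral measure $F$ is a rotation invariant probability measure on $\R^d$. Put $\Phi(z)=F(\|\lambda\|\le z)$. Then $\E\eta(x)\eta(y)=B(\|x-y\|)$, where
\begin{equation}\label{bessel}
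B(t)=\int_{[0,\infty)}Y(tz)\dd\Phi(z),\qquad Y(\|x\|)=\E e^{i\langle\theta,x\rangle},\qquad |Y(u)|\le C(1+u)^{-n/2},
\end{equation}
see \cite{Yadr}. The function $B^q$ has the spectral measure $F^{*q}$. By \eqref{bessel}, $B(t)\to0$ as $t\to\infty$ if and only if $\Phi(0)=0$.

A function $G$ that is square integrable for the standard normal law has an expansion $G=\sum_q C_qH_q/q!$ in Hermite polynomials, with $\sum_q C_q^2/q!<\infty$. If $C_0=0$ and $G\ne0$, its \emph{Hermite rank} is the least $q$ with $C_q\neq0$.

We denote multiple Wiener--It\^o integrals by $I_q(f)$ and contractions by $f\otimes_pf$. The following facts can be found in \cite[Section 2.8, Theorems 5.2.7 and 6.2.3]{NP}. Parts (ii) and (iii) are due to Nualart--Peccati and Peccati--Tudor.

\begin{lemma}\label{tools}
{\rm(i)} For each $q$, the $L_4$ and $L_2$ norms are equivalent on the $q$th Wiener chaos.

{\rm(ii)} Let $q\ge2$, let $f_k$ be symmetric, and let $\Var I_q(f_k)\to s^2$. Then $I_q(f_k)$ converges in distribution to $\mathcal N(0,s^2)$ if and only if $\|f_k\otimes_pf_k\|\to0$ for $1\le p<q$.

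{\rm(iii)} A vector of multiple integrals of fixed orders converges in distribution to a Gaussian vector if its covariance matrix converges and each component has a normal limit.
\end{lemma}

\begin{definition}
A measurable, eventually positive function $g$ \emph{varies regularly} with index $\rho$ if $g(sr)/g(r)\to s^\rho$ as $r\to\infty$, for all $s>0$. It \emph{varies slowly} if $\rho=0$.
\end{definition}

We use the characterization theorem, Potter's bounds and Karamata's theorem from \cite[Chapter 1]{BGT}.

\section{Model and results}\label{sec2}

\begin{assumption}\label{ass1}
The field $\eta$ is as in Section~\ref{sec1} and $B(t)\to0$ as $t\to\infty$. The function $G$ is square integrable, has $C_0=0$, and has Hermite rank $\kappa$.
\end{assumption}

\begin{assumption}\label{ass2}
The set $\Gamma\subset\R^d$ is a compact piecewise smooth hypersurface, and $h\in L_2(\Gamma,\sigma)$ is real-valued with norm $\|h\|_2>0$.
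\end{assumption}

We observe
\[
\xi(x)=a\,h(x/r)+G(\eta(x)),\qquad x\in r\Gamma .
\]
For $\Gamma=S(1)$ this is the model of \cite{AOV}. The radial factor used there only rescales $a$. The LSE of $a$ satisfies
\[
\hat a_r-a=\frac{X_r}{\|h\|_2^2},\qquad X_r=X_r(h):=\int_\Gamma G(\eta(rx))h(x)\,\sigma(\mathrm dx).
\]
We call $\hat a_r$ \emph{asymptotically normal} if $(\hat a_r-m_r)/s_r$ converges in distribution to $\mathcal N(0,1)$ as $r\to\infty$, for some constants $m_r$ and $s_r>0$. Put
\begin{gather*}
D(r)=\int_0^r|B(t)|^\kappa t^{n-1}\dd t,\qquad
D_\Phi(r)=\int_0^r\Phi(1/t)^\kappa t^{n-1}\dd t,\\
V(r)=\sum_{q\ge\kappa}\frac{C_q^2}{q!}\int_0^rB^q(t)\,t^{n-1}\dd t,\qquad
K(\lambda)=\int_\Gamma e^{i\langle\lambda,x\rangle}h(x)\,\sigma(\mathrm dx).
\end{gather*}

The main result describes the domain of attraction of the normal law.

\begin{theorem}\label{th1}
Let Assumptions~{\rm\ref{ass1}} and~{\rm\ref{ass2}} hold and let $\kappa\ge2$. The following are equivalent:

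{\rm(a)} $\hat a_r$ is asymptotically normal;

{\rm(b)} $D$ varies slowly;

{\rm(c)} $r^n\Phi(1/r)^\kappa=o(D(r))$ as $r\to\infty$.

\noindent If they hold, then $V(r)\asymp D(r)$ for large $r$ and
\[
\|h\|_2\sqrt{\frac{r^n}{\omega_nV(r)}}\;(\hat a_r-a)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
\]
If $\kappa\ge3$, then always $D\asymp D_\Phi$, and {\rm(a)--(c)} are equivalent to

{\rm(d)} $D_\Phi$ varies slowly.
\end{theorem}

The same function gives the accuracy of the estimator, whether or not there is a limit.

\begin{theorem}\label{th2}
Let Assumptions~{\rm\ref{ass1}} and~{\rm\ref{ass2}} hold and let $\kappa\ge2$.

{\rm(i)} $r^{n/2}(\hat a_r-a)$ is bounded in probability as $r\to\infty$ if and only if $D(\infty)<\infty$.

{\rm(ii)} If $\int_\Gamma h\dd\sigma\ne0$, then $\Var\hat a_r\asymp r^{-n}D(r)$ for large $r$.
\end{theorem}

For $0<\alpha<n/\kappa$ define the Hermite-type variable
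\[
Z_\kappa(h)=c_2^{\kappa/2}(d,\alpha)\int_{\R^{d\kappa}}'K(\lambda_1+\dots+\lambda_\kappa)\prod_{j=1}^\kappa\frac{W(\mathrm d\lambda_j)}{\|\lambda_j\|^{(d-\alpha)/2}} .
\]
Here $W$ is the complex Gaussian white noise, and $c_2(d,\alpha)\|\lambda\|^{\alpha-d}$ is the spectral density of $\|x\|^{-\alpha}$. For $\alpha=0$ put $Z_\kappa(h)=H_\kappa(\zeta)\int_\Gamma h\dd\sigma$, with $\zeta$ standard normal.

\begin{theorem}\label{th3}
Let Assumption~{\rm\ref{ass1}} hold with $\kappa\ge2$, and let $\Gamma$ be a compact piecewise smooth hypersurface. The following are equivalent:

{\rm(a)} there is a function $s(r)>0$ such that $X_r(h)/s(r)$ converges in distribution for every polynomial $h$, with a non-degenerate limit for at least one $h$;

{\rm(b)} either $D$ varies slowly, or $B$ varies regularly with an index $-\alpha$, $0\le\alpha<n/\kappa$.

\noindent In the second case of {\rm(b)}, for every $h\in L_2(\Gamma,\sigma)$,
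\begin{equation}\label{nclt}
\frac{\kappa!\,X_r(h)}{C_\kappa B(r)^{\kappa/2}}\xrightarrow{\ \mathcal D\ }Z_\kappa(h).
\end{equation}
\end{theorem}

\begin{rem}
Thus the regular variation of the covariance assumed in \cite{AOV} cannot be relaxed if all regressors are to have limits under one normalization. The assumption on the spectral density is not needed for \eqref{nclt}.
\end{rem}

For rank one the leading chaos is Gaussian, but it may cancel.

\begin{theorem}\label{th4}
Let Assumption~{\rm\ref{ass2}} hold and let $\int_\Gamma h\dd\sigma\neq0$. The LSE is asymptotically normal for all $\eta$ and $G$ satisfying Assumption~{\rm\ref{ass1}} with $\kappa=1$ if and only if $K$ vanishes identically on no sphere $S(u)$, $u>0$. For $\Gamma=S(1)$ this holds if and only if $h$ is not almost everywhere constant.
\end{theorem}

The condition on $K$ is the Fourier form of the Pompeiu property for the measure $h\sigma$, cf.\ \cite{BST}.

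\section{Proofs of the results from Section~\ref{sec2}}\label{sec3}

Write $\mu=h\sigma$ and $X_{r,q}=\int H_q(\eta(rx))\mu(\mathrm dx)=I_q(f_{r,q})$. The kernel is $f_{r,q}=K(r(\lambda_1+\dots+\lambda_q))$, regarded as an element of $L_2(F^{\otimes q})$. Put
\[
A(u)=\E|K(u\theta)|^2=\iint Y(u\|x-y\|)\,\mu(\mathrm dx)\mu(\mathrm dy).
\]
This function is real-analytic and not identically zero. We have $\Var X_r=\sum_q C_q^2v_q(r)/q!$, where
\[
v_q(r):=\|f_{r,q}\|^2=\iint B^q(r\|x-y\|)\,\mu(\mathrm dx)\mu(\mathrm dy)=\int A(r\|\lambda\|)\,F^{*q}(\mathrm d\lambda).
\]
We also put
\[
\gamma(r)=r^{-n}D(r),\qquad w_q(r)=\int(1+r\|\lambda\|)^{-n}F^{*q}(\mathrm d\lambda).
\]
Until the proof of Theorem~\ref{th4} we assume that $\kappa\ge2$.

Suppose that $\varphi(\|x\|)$ is a Schwartz function on $\R^n$, with Fourier transform $\hat\varphi$. By \eqref{bessel} and \eqref{caps},
\begin{equation}\label{proj}
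\omega_n\int_0^\infty Y(ut)\varphi(t)t^{n-1}\dd t=\E\,\hat\varphi(u\bar\theta)=O\big((1+u)^{-n}\big).
\end{equation}
If $\hat\varphi\ge0$ and $\hat\varphi(0)>0$, this expression is $\asymp(1+u)^{-n}$. Integration against $F^{*q}$ then gives
\begin{equation}\label{pos}
\int_0^\infty B^q(rt)\varphi(t)t^{n-1}\dd t\asymp w_q(r).
\end{equation}
In particular, \eqref{pos} holds for $\varphi(t)=e^{-t^2/2}$.

The first step compares the covariance with the spectrum.

\begin{lemma}\label{comp}
For all $r>0$ and $M\ge1$,
\[
\gamma(r)\asymp w_\kappa(r),\qquad D(Mr)\le CM^nD(r),\qquad r^n\Phi(1/r)^\kappa\le nD_\Phi(r)\le CD(r).
\]
If $\kappa\ge3$, then $D\asymp D_\Phi$.
\end{lemma}

\begin{proof}
The function $Q(r)=r^nw_\kappa(r)$ is non-decreasing, and $Q(Mr)\le M^nQ(r)$. Since $F^{*\kappa}(\|\lambda\|\le\kappa z)\ge\Phi(z)^\kappa$,
\[
Q(r)=r^n\int_0^\infty\frac{nr\,F^{*\kappa}(\|\lambda\|\le z)}{(1+rz)^{n+1}}\dd z\ge c\int_{1/r}^\infty\frac{\Phi(z)^\kappa}{z^{n+1}}\dd z=cD_\Phi(r).
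\]
Monotonicity of $\Phi$ gives $r^n\Phi(1/r)^\kappa\le nD_\Phi(r)$.

We next show that $D\le CQ$. For $\kappa=2$ this follows from \eqref{pos}, because $B^2\ge0$. For $\kappa\ge3$ we use
\begin{equation}\label{env}
|B(t)|\le C\int\min\big(1,(tz)^{-n/2}\big)\dd\Phi(z)=\frac{Cn}2\int_0^t\Big(\frac ut\Big)^{n/2}\Phi(1/u)\frac{\mathrm du}u .
\end{equation}
Thus $t^{n/\kappa}|B(t)|$ is bounded by a multiplicative convolution of $u^{n/\kappa}\Phi(1/u)$ with the kernel $(u/t)^{n/2-n/\kappa}\mathbf 1_{u\le t}$. This kernel is integrable for $\mathrm du/u$. Young's inequality in $L_\kappa((0,r),\mathrm dt/t)$ gives $D\le CD_\Phi\le CQ$.

Conversely, by \eqref{pos},
\begin{align*}
cQ(r)&\le\int_0^\infty|B(t)|^\kappa e^{-t^2/2r^2}t^{n-1}\dd t=\int_0^\infty D(sr)se^{-s^2/2}\dd s\\
&\le D(Mr)+CQ(r)\int_M^\infty s^{n+1}e^{-s^2/2}\dd s .
\end{align*}
For a large fixed $M$ the last term can be absorbed. Hence $Q(r)\le M^nQ(r/M)\le CD(r)$. So $D\asymp Q$, and all the claims follow.
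\end{proof}

The growth bound for $D$ shows that, for every rapidly decreasing $\varphi$,
\begin{equation}\label{tail}
\lim_{M\to\infty}\ \sup_{r>0}\ \frac1{\gamma(r)}\int_M^\infty|B(rt)|^\kappa|\varphi(t)|t^{n-1}\dd t=0 .
\end{equation}

We now turn to the surface. By a \emph{graph} we mean a rigid image of the graph of a function $g\in C^\infty(\R^n)$ with $\|\nabla g\|\le1/2$. By compactness, $\Gamma$ is a disjoint union of finitely many Borel sets $E_i$, each contained in a graph $\Sigma_i$.

\begin{lemma}\label{polar}
Let $\Sigma$ be a graph and $k\in C^\infty(\Sigma)$. There is a smooth function $k_t(x)$ on $\R\times\Sigma$, even in $t$, such that $k_0=\omega_nk$ and, for bounded measurable $\psi$ with compact support,
\[
\int_\Sigma\psi(\|x-y\|)k(y)\,\sigma(\mathrm dy)=\int_0^\infty\psi(t)k_t(x)t^{n-1}\dd t,\qquad x\in\Sigma .
\]
If $k\equiv1$, then $k_t(x)\asymp1$.
\end{lemma}

\begin{proof}
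Let $x=(u,g(u))$ and $y=(u+\rho e,g(u+\rho e))$, where $e$ is a unit vector of $\R^n$ and $\rho\in\R$. The signed distance
\[
t=\rho\,\Big(1+\Big(\int_0^1\langle\nabla g(u+s\rho e),e\rangle\dd s\Big)^2\Big)^{1/2}
\]
is smooth. As $\|\nabla g\|\le1/2$, it satisfies $\partial t/\partial\rho\asymp1$. So we may take $t$ as the radial variable, and
\[
k_t(x)=\int k(y)\sqrt{1+\|\nabla g(u+\rho e)\|^2}\,\Big(\frac\rho t\Big)^{n-1}\frac{\partial\rho}{\partial t}\dd e .
\]
The integrand is smooth and invariant under $(t,e)\mapsto(-t,-e)$. The value at $t=0$ follows from $\sigma\{y\in\Sigma:\|x-y\|\le t\}\sim\omega_nt^n/n$.
\end{proof}

Let $\psi(\|x\|)$ be continuous and positive definite on $\R^d$. The square root of its quadratic form is a seminorm. We split $\mu$ over the sets $E_i$ and apply Schur's test and Lemma~\ref{polar} to each part. With $T=\operatorname{diam}\Gamma$ this gives
\begin{equation}\label{schur}
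\iint\psi(\|x-y\|)\,\mu(\mathrm dx)\mu(\mathrm dy)\le C\|h\|_2^2\int_0^T|\psi(t)|t^{n-1}\dd t .
\end{equation}
The same bound, with a larger $T$, holds for densities on fixed bounded parts of the $\Sigma_i$. Hence
\begin{equation}\label{upper}
v_q(r)\le C\|h\|_2^2\,\gamma(r),\qquad q\ge\kappa .
\end{equation}
If $D(\infty)=\infty$, then $B\to0$ and \eqref{tail} imply $\int_0^\infty|B(rt)|^{\kappa+1}e^{-t^2/2}t^{n-1}\dd t=o(\gamma(r))$. By \eqref{pos} and \eqref{schur}, in this case
\begin{equation}\label{red}
r^{-n}+\sup_{q>\kappa}\big(v_q(r)+w_q(r)\big)=o(\gamma(r)),\qquad r\to\infty .
\end{equation}

If $\mu$ has a density $h\in C_c^\infty(\Sigma)$ on a single graph, Lemma~\ref{polar} gives
\begin{equation}\label{smooth}
\iint\psi(\|x-y\|)\,\mu(\mathrm dx)\mu(\mathrm dy)=\int_0^\infty\psi(t)p(t)t^{n-1}\dd t,\qquad p(0)=\omega_n\|h\|_2^2 .
\end{equation}
Here $p$ is smooth, even and compactly supported, so $p(\|x\|)\in C_c^\infty(\R^n)$. By \eqref{proj} we recover the known average decay $A(u)\le C(1+u)^{-n}$ for such $\mu$.

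\begin{definition}
A sequence of radii $r\to\infty$ is \emph{diffuse} if, along it, $\Phi(M/r)^\kappa=o(\gamma(r))$ for every $M>0$.
\end{definition}

The next lemma shows that, along such sequences, distant pairs of points do not contribute to the variance.

\begin{lemma}\label{far}
The following hold along a diffuse sequence.

{\rm(i)} $D(Mr)-D(\delta r)=o(D(r))$ for all $0<\delta<1<M$.

{\rm(ii)} Let $\mu_1,\mu_2$ have non-negative $C_c^\infty$ densities on graphs $\Sigma_1,\Sigma_2$, and let their supports be disjoint. Then
$\iint|B(r\|x-y\|)|^\kappa\mu_1(\mathrm dx)\mu_2(\mathrm dy)=o(\gamma(r))$.
\end{lemma}

\begin{proof}
Let $\kappa\ge3$. By \eqref{env},
\[
\sup_{t\ge\delta r}|B(t)|\le C\int_0^1s^{n/2-1}\,\Phi\big(1/(\delta rs)\big)\dd s .
\]
The ratio $\Phi(1/(\delta rs))/\gamma(r)^{1/\kappa}$ tends to zero for each $s$. By Lemma~\ref{comp} it is at most $C(\delta s)^{-n/\kappa}$. Dominated convergence gives $\sup_{t\ge\delta r}|B(t)|^\kappa=o(\gamma(r))$, which implies both claims.

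Now let $\kappa=2$. We first prove that
\begin{equation}\label{key}
w^*(r):=\int(1+r\|\lambda\|)^{-n-1}F^{*2}(\mathrm d\lambda)=o(\gamma(r)).
\end{equation}
For $b,b'\ge0$ let $\tau=\|b\theta+b'\theta'\|$ and $m=\sqrt{bb'}$. Then $\tau^2=(b-b')^2+m^2\|\theta+\theta'\|^2$. For every $L\ge1$,
\[
\E(1+\tau)^{-n-1}\le L^{-1}\E(1+\tau)^{-n}+\PP(\tau\le L).
\]
The last probability is zero unless $|b-b'|\le L$. In that case $m\ge\max(b,b')-L$, and for $m>1+L$ the estimate \eqref{caps} gives
\[
\PP(\tau\le L)\le C\frac{L^n}{m^n},\qquad
\E(1+\tau)^{-n}\ge\E\big(1+L+m\|\theta+\theta'\|\big)^{-n}\ge\frac c{m^n}\log\frac m{1+L}.
\]
Therefore, for every $\varepsilon>0$ there is an $M$ such that $\E(1+\tau)^{-n-1}\le\varepsilon\,\E(1+\tau)^{-n}$ whenever $\max(b,b')>M$. Take $b=rz$, $b'=rz'$ and integrate against $\mathrm d\Phi(z)\dd\Phi(z')$. We obtain $w^*(r)\le\Phi(M/r)^2+\varepsilon w_2(r)$, which proves \eqref{key}.

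For a Borel set $\mathcal S\subset[0,\infty)^2$ put
\[
B_{\mathcal S}(t)=\iint_{\mathcal S}Y(tz)Y(tz')\dd\Phi(z)\dd\Phi(z')=\iint_{\mathcal S}\E\,Y(t\|z\theta+z'\theta'\|)\dd\Phi(z)\dd\Phi(z').
\]
If $\chi\in C_c^\infty(0,\infty)$, then $\int Y(ut)\chi(t)\dd t$ is the Fourier transform of a radial function in $C_c^\infty(\R^d)$, so it decays rapidly. Hence
\begin{equation}\label{chi}
\Big|\int B_{\mathcal S}(rt)\chi(t)\dd t\Big|\le C_\chi w^*(r)=o(\gamma(r)).
\end{equation}
Taking $\mathcal S=[0,\infty)^2$ and $\chi\ge t^{n-1}\mathbf 1_{[\delta,M]}$ proves (i).

To prove (ii), let $\nu$ be the image of $\mu_1\times\mu_2$ under $(x,y)\mapsto\|x-y\|$. Its support lies in some interval $(\delta,\infty)$ with $\delta>0$. At a critical point of this map, $x-y$ is normal to both graphs. For fixed $x$, such points $y$ are transversal intersections of a line with $\Sigma_2$, so there are at most countably many of them. The critical set is therefore null, and $\nu$ is absolutely continuous. Choose $\chi\in C_c^\infty(\delta,\infty)$ such that $\nu-\chi\dd t$ has total variation at most $\varepsilon$. By the Cauchy--Schwarz inequality and the average decay for $\mu_1$ and $\mu_2$,
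\begin{equation}\label{cross}
\Big|\int Y(ut)\,\nu(\mathrm dt)\Big|\le C(1+u)^{-n}.
\end{equation}
We will also use
\[
\Pi(r):=\iint\frac{\mathrm d\Phi(z)\dd\Phi(z')}{(1+r\max(z,z'))^n}=\int_0^\infty\frac{nr\,\Phi(s)^2}{(1+rs)^{n+1}}\dd s\le2^nw_2(r)\le C\gamma(r).
\]

Fix $L\ge2$ and let $\mathcal S=\{\max(z,z')\le L\min(z,z')\}$. By \eqref{bessel}, $|B_{\mathcal S}(rt)|\le C_L\Pi(r)$ for $t\ge\delta$. Together with \eqref{chi} this gives
\[
\Big|\int B_{\mathcal S}(rt)\,\nu(\mathrm dt)\Big|\le(C_L\varepsilon+o(1))\gamma(r).
\]
Outside $\mathcal S$ we have $\|z\theta+z'\theta'\|\ge\max(z,z')/2$. By \eqref{cross} and the Cauchy--Schwarz inequality,
\[
\Big|\int B_{\mathcal S^c}(rt)\,\nu(\mathrm dt)\Big|\le C\int_0^\infty\frac{nr\,\Phi(s)\Phi(s/L)}{(1+rs)^{n+1}}\dd s\le C\sqrt{\Pi(r)\Pi(Lr)} .
\]
By (i), $\gamma(Lr)\sim L^{-n}\gamma(r)$, so the right side is at most $(CL^{-n/2}+o(1))\gamma(r)$. Since $B^2=B_{\mathcal S}+B_{\mathcal S^c}$, letting $\varepsilon\to0$ and then $L\to\infty$ proves (ii).
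\end{proof}

\begin{lemma}\label{clt}
Along a diffuse sequence, eventually $V(r)\asymp D(r)$, and
\[
\Var X_r\sim\omega_n\|h\|_2^2\,r^{-n}V(r),\qquad X_r/\sqrt{\Var X_r}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
\]
If $\zeta_r$ are standard normal elements of the first chaos, then $(\zeta_r,X_r/\sqrt{\Var X_r})$ converges in distribution to a pair of independent standard normal variables.
\end{lemma}

\begin{proof}
Let $U_q(r)=\int_0^rB^q(t)t^{n-1}\dd t$, and let $\varphi$ be continuous and rapidly decreasing. Lemma~\ref{far}(i) and \eqref{tail} give, uniformly in $q\ge\kappa$,
\begin{equation}\label{loc}
\int_0^\infty B^q(rt)\varphi(t)t^{n-1}\dd t=\varphi(0)r^{-n}U_q(r)+o(\gamma(r)).
\end{equation}
Take $\varphi(t)=e^{-t^2/2}$. By \eqref{pos} and Lemma~\ref{comp}, eventually $U_\kappa\ge cD$, while $U_q\ge-o(D)$ uniformly in $q$. As $|U_q|\le D$, we get $V\asymp D$.

By inner regularity, the functions $h\mathbf 1_{E_i}$ can be approximated in $L_2(\Sigma_i)$ by functions $h_i\in C_c^\infty(\Sigma_i)$ whose supports are pairwise disjoint and stay in a fixed ball. By \eqref{upper}, this changes $X_r/\sqrt{\gamma(r)}$ arbitrarily little in $L_2$, uniformly in $r$. The same is true of truncating the Hermite expansion of $G$. So it suffices to consider $\mu=\sum_i h_i\sigma$ and a polynomial $G$. The variance formula then follows from \eqref{smooth} and \eqref{loc} for the diagonal terms, and from Lemma~\ref{far}(ii) for the cross terms.

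Let $f$ be the kernel of order $q\ge\kappa$ corresponding to one $h_i$, and let $1\le p<q$. With $b_{jk}=|B(r\|x_j-x_k\|)|$,
\[
\|f\otimes_pf\|^2\le C\int_{(\operatorname{supp}h_i)^4}b_{12}^p\,b_{13}^{q-p}\,b_{34}^p\,b_{24}^{q-p}\dd\sigma^{\otimes4}.
\]
Use $b_{12}^pb_{13}^{q-p}\le b_{12}^q+b_{13}^q$ and integrate first in $x_1$. By Lemma~\ref{polar}, for some fixed $M>1$,
\[
\|f\otimes_pf\|^2\le C\gamma(r)J_pJ_{q-p},\qquad J_p:=\int_0^M|B(rt)|^pt^{n-1}\dd t .
\]
H\"older's inequality on $[0,\delta]$ and on $[\delta,M]$, together with Lemma~\ref{far}(i), gives
\[
J_p\le\big(C\delta^{n(1-p/q)}+o(1)\big)\gamma(r)^{p/q}.
\]
Since $\delta$ is arbitrary, $\|f\otimes_pf\|=o(\gamma(r))$. It remains to apply Lemma~\ref{tools}(ii) and (iii) along subsequences on which the normalized covariances converge. Independence holds because different chaoses are orthogonal.
\end{proof}

To detect non-Gaussian behaviour we use
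\[
\Theta(r)=\sup\Big|\int K\big(r(\lambda_1+\dots+\lambda_\kappa)\big)\prod_{j=1}^\kappa g_j(\lambda_j)F(\mathrm d\lambda_j)\Big|^2 ,
\]
where the supremum is over complex $g_j$ in the unit ball of $L_2(F)$. This function is lower semicontinuous. Regard $f_{r,\kappa}$ as an operator $\mathcal T$ from the underlying Hilbert space to its $(\kappa-1)$th tensor power. Then
\begin{equation}\label{theta}
\Theta(r)\le\|\mathcal T\|_{\rm op}^2\le\|\mathcal T^*\mathcal T\|_{\rm HS}=\|f_{r,\kappa}\otimes_{\kappa-1}f_{r,\kappa}\|\le v_\kappa(r).
\end{equation}

\begin{lemma}\label{low}
{\rm(i)} If $K(0)\neq0$, then $\Theta(r)\ge c_M\Phi(M/r)^\kappa$ for all $r,M>0$, where $c_M>0$.

{\rm(ii)} For every $h$ as in Assumption~{\rm\ref{ass2}} and all $R>0$,
\[
\int_R^\infty\Theta(r)\frac{\mathrm dr}r\ge c\,\Phi(1/R)^\kappa .
\]
\end{lemma}

\begin{proof}
For $t>0$ and rotation invariant probability measures $P,P'$ on a fixed closed ball, put
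\[
\vartheta(t,P,P')=\sup\Big|\int K\big(t(\lambda_1+\dots+\lambda_\kappa)\big)\prod_{j=1}^\kappa g_j(\lambda_j)\,P(\mathrm d\lambda_1)\prod_{j=2}^\kappa P'(\mathrm d\lambda_j)\Big|^2 .
\]
Here the supremum is over continuous $g_j$ with $|g_j|\le1$. As a supremum of continuous functions, $\vartheta$ is lower semicontinuous for weak convergence of the measures. By the Stone--Weierstrass theorem, it vanishes only if $K(t\,\cdot)=0$ on the support of $P*P'^{*(\kappa-1)}$.

(i) The support of $P^{*\kappa}$ contains the origin, since $\kappa\ge2$ vectors of equal length can sum to zero in $\R^d$. Thus $\vartheta(1,P,P)>0$. By compactness it is at least some $c_M>0$ for all $P$ on $\{\|\lambda\|\le M\}$. Take for $P$ the restriction of $F$ to $\{\|\lambda\|\le M/r\}$, normalized and dilated by $r$. Then $\Theta(r)\ge\Phi(M/r)^\kappa\vartheta(1,P,P)$.

(ii) Let $P$ be supported in $\{1/2\le\|\lambda\|\le1\}$ and $P'$ in $\{\|\lambda\|\le1\}$. The support of $P*P'^{*(\kappa-1)}$ is rotation invariant and has more than one point. It therefore contains a sphere $S(z)$ with $z>0$. So $\vartheta(t,P,P')=0$ forces $A(tz)=0$, which is possible for only finitely many $t\in[1,2]$. By Fatou's lemma and compactness,
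\[
\int_1^2\vartheta(t,P,P')\frac{\mathrm dt}t\ge c>0
\]
for all such $P,P'$.

Put $r_j=2^jR$ and $\phi_j=\Phi(1/r_j)$. Apply the last bound to the normalized and dilated restrictions of $F$ to $\{1/r_{j+1}<\|\lambda\|\le1/r_j\}$ and $\{\|\lambda\|\le1/r_j\}$. This gives
\[
\int_{r_j}^{r_{j+1}}\Theta(r)\frac{\mathrm dr}r\ge c(\phi_j-\phi_{j+1})\phi_j^{\kappa-1}\ge\frac c\kappa(\phi_j^\kappa-\phi_{j+1}^\kappa).
\]
Sum over $j\ge0$ and use $\Phi(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Suppose that (c) holds. Then $r^n\Phi(M/r)^\kappa=o(D(r/M))$, so every sequence $r\to\infty$ is diffuse. Lemma~\ref{far}(i) gives (b). Lemma~\ref{clt} gives (a) with the stated normalization.

To see that (b) implies (c), note that
\begin{equation}\label{ambient}
\Phi(1/r)^\kappa\le C\int e^{-r^2\|\lambda\|^2/2}F^{*\kappa}(\mathrm d\lambda)=C'\int_0^\infty B^\kappa(rt)\,te^{-t^2/2}\,t^{n-1}\dd t .
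\end{equation}
The weight $te^{-t^2/2}$ vanishes at zero. If $D$ varies slowly, \eqref{tail} shows that the right side is $o(\gamma(r))$.

For $\kappa\ge3$, the equivalence of (c) and (d) follows from $D\asymp D_\Phi$ and
\[
c\big(D_\Phi(2r)-D_\Phi(r)\big)\le r^n\Phi(1/r)^\kappa\le C\big(D_\Phi(r)-D_\Phi(r/2)\big).
\]

It remains to show that (a) fails when (c) fails. In that case $D$ does not vary slowly, so $D(\infty)=\infty$ and \eqref{red} applies. There are radii $R\to\infty$ with $\Phi(1/R)^\kappa\ge c\gamma(R)$. Put
\[
v_*(r)=r^{-n}+\sum_{q>\kappa}\frac{C_q^2}{q!}v_q(r).
\]
We claim that there is a sequence $r\to\infty$ along which
\begin{equation}\label{bad}
\Theta(r)\ge c\,v_\kappa(r)>0,\qquad v_*(r)=o(v_\kappa(r)).
\end{equation}

If $K(0)\ne0$, take $r=R$ and use Lemma~\ref{low}(i), \eqref{upper}, \eqref{red} and \eqref{theta}.

Let $K(0)=0$, so that $A(s)\le Cs^2$. By \eqref{schur},
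\[
\int_u^{2u}A(s)\frac{\mathrm ds}s\le\frac C{u^d}\int e^{-\|\lambda\|^2/2u^2}|K(\lambda)|^2\dd\lambda=C'\iint e^{-u^2\|x-y\|^2/2}\mu(\mathrm dx)\mu(\mathrm dy)\le\frac C{u^n}.
\]
Thus $\int_u^\infty A(s)\dd s/s\le C(1+u)^{-n}$ for all $u\ge0$, and hence $\int_R^\infty v_q(r)\dd r/r\le Cw_q(R)$. By Lemma~\ref{comp}, \eqref{red} and Lemma~\ref{low}(ii),
\[
\int_R^\infty v_\kappa\frac{\mathrm dr}r\le C\gamma(R),\qquad
\int_R^\infty v_*\frac{\mathrm dr}r=o(\gamma(R)),\qquad
\int_R^\infty\Theta\,\frac{\mathrm dr}r\ge c\gamma(R).
\]
So there are $c_1>0$ and $L_R\to\infty$ such that the integral of $\Theta-c_1v_\kappa-L_Rv_*$ is positive. The integrand is then positive at some $r\ge R$. As $\Theta\le v_\kappa$, these radii satisfy \eqref{bad}.

By \eqref{bad}, $X_r/\sqrt{v_\kappa}$ differs from $(C_\kappa/\kappa!)X_{r,\kappa}/\sqrt{v_\kappa}$ by a term that tends to zero in $L_2$. By Lemma~\ref{tools}(i), a subsequence converges in distribution to a law with mean zero and variance $C_\kappa^2/\kappa!$. By \eqref{theta}, \eqref{bad} and Lemma~\ref{tools}(ii), this law is not normal. The convergence of types theorem then excludes (a) for every choice of $m_r$ and $s_r$.
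\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
(i) If $D(\infty)<\infty$, use \eqref{upper}. Let $D(\infty)=\infty$. If $D$ varies slowly, Theorem~\ref{th1} applies with $V(r)\to\infty$. Otherwise, along a subsequence of the radii \eqref{bad}, $X_r/\sqrt{v_\kappa}$ has a non-degenerate limit and $r^nv_\kappa(r)\to\infty$. In both cases $r^{n/2}X_r$ is not bounded in probability.

(ii) The upper bound is \eqref{upper}. Suppose that $v_\kappa(r)=o(\gamma(r))$ along a sequence $r\to\infty$. By Lemma~\ref{low}(i) and \eqref{theta}, this sequence is diffuse. Then Lemma~\ref{clt} for $G=H_\kappa$ gives $v_\kappa\asymp\gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We first show that (b) implies (a). If $D$ varies slowly, apply Theorem~\ref{th1}. Let $B$ vary regularly with index $-\alpha$, $0\le\alpha<n/\kappa$. Karamata's theorem gives $\gamma(r)\asymp B(r)^\kappa$ and $D(\infty)=\infty$. By \eqref{red} it suffices to treat $X_{r,\kappa}$.

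The field $\eta_r(x)=\eta(rx)/\sqrt{B(r)}$ has covariance $B_r(x)=B(r\|x\|)/B(r)\to\|x\|^{-\alpha}$. Potter's bounds give $|B_r(x)|\le C(\|x\|^{-\beta}+\|x\|^\beta)$ for a fixed $\beta\in(\alpha,n/\kappa)$. Moreover, $\|x-y\|^{-\kappa\beta}$ is integrable for $|\mu|\times|\mu|$, by Schur's test. Let $p_\varepsilon$ be the centred Gaussian density on $\R^d$ with covariance $\varepsilon^2I$. Let $Z_{r,\varepsilon}$ be the integral against $\mu$ of the $\kappa$th Wick power of $\eta_r*p_\varepsilon$. Then
\[
\E\Big(\frac{X_{r,\kappa}}{B(r)^{\kappa/2}}-Z_{r,\varepsilon}\Big)^2=\kappa!\iint\big[B_r^\kappa-2(B_r*p_\varepsilon)^\kappa+(B_r*p_\varepsilon*p_\varepsilon)^\kappa\big](x-y)\,\mu(\mathrm dx)\mu(\mathrm dy).
\]
By dominated convergence and the bound $\|\cdot\|^{-\alpha}*p_\varepsilon\le C\|\cdot\|^{-\alpha}$, this tends to zero when first $r\to\infty$ and then $\varepsilon\to0$.

For fixed $\varepsilon$, the covariances of $\eta_r*p_\varepsilon$ converge locally uniformly to a continuous function. Approximation by Riemann sums shows that $Z_{r,\varepsilon}$ converges in distribution to the same functional of the limit field. For $\alpha=0$ this limit is $Z_\kappa(h)$. For $\alpha>0$ it is $Z_\kappa(h)$ with the kernel multiplied by $\exp(-\varepsilon^2\sum_j\|\lambda_j\|^2/2)$, which tends to $Z_\kappa(h)$ in $L_2$ as $\varepsilon\to0$. This proves \eqref{nclt}. The limit is non-degenerate for $h\equiv1$.

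Conversely, assume (a), and assume that $D$ does not vary slowly. Then \eqref{red} holds. By Theorem~\ref{th2}(ii), Lemma~\ref{tools}(i) and the Paley--Zygmund inequality, $\PP(|X_r(1)|\ge c\sqrt{\gamma(r)})\ge c$ for large $r$. Tightness therefore gives $\gamma\le Cs^2$. The existence of a non-degenerate limit and \eqref{upper} give $s^2\le C\gamma$.

It follows that $X_{r,\kappa}/s(r)$ converges in distribution and has bounded variance, for every polynomial $h$. By Lemma~\ref{tools}(i), $v_\kappa(r)/s(r)^2$ converges. By \eqref{upper}, this extends to all $h\in L_2(\Gamma,\sigma)$.

Choose a graph $\Sigma$ and a compact set $E\subset\Gamma\cap\Sigma$ with non-empty interior in $\Sigma$. The signed measures
\[
s(r)^{-2}B^\kappa(r\|x-y\|)\,\sigma(\mathrm dx)\sigma(\mathrm dy)
\]
on $E\times E$ have bounded variation. By polarization they converge on products $h_1(x)h_2(y)$, and hence on all continuous functions.

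Let $\chi\ge0$ be a non-zero continuous function on $\Sigma$ whose support is at a distance greater than $t_0>0$ from $\Sigma\setminus E$. Put $p(t)=\int\chi(x)k_t(x)\sigma(\mathrm dx)>0$, with $k\equiv1$ in Lemma~\ref{polar}. Testing on $\chi(x)(\varphi/p)(\|x-y\|)$ shows that $\Lambda_r(\varphi)/s(r)^2$ converges for every continuous $\varphi$ supported in $[0,t_0]$, where
\[
\Lambda_r(\varphi):=\int_0^\infty B^\kappa(rt)\varphi(t)t^{n-1}\dd t,\qquad\Lambda_r(\varphi(\cdot/u))=u^n\Lambda_{ur}(\varphi).
\]

Let $\varphi_0\ge0$, supported in $[0,t_0]$, be the profile of the self-convolution of a non-negative radial bump function on $\R^n$. By \eqref{pos} and Lemma~\ref{comp},
\[
b(r):=\Lambda_r(\varphi_0)^{1/\kappa}\asymp\gamma(r)^{1/\kappa}.
\]
For $0<u\le1$, the ratio $b(ur)/b(r)$ has a positive finite limit. So $b$ varies regularly, with an index $-\alpha$. Since $\gamma$ is bounded and $D$ is non-decreasing, $0\le\alpha\le n/\kappa$.

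Put $\rho=n-\kappa\alpha$. By the scaling relation, $\Lambda_r/b(r)^\kappa$ converges vaguely on the whole of $[0,\infty)$ to a signed Radon measure $\nu$ with $\nu(\varphi(\cdot/u))=u^\rho\nu(\varphi)$. Thus $\nu([0,u])=c_0u^\rho$, and $c_0>0$ because $\nu(\varphi_0)=1$. If $\rho=0$, then $\nu$ is concentrated at zero, and \eqref{ambient} and \eqref{tail} give condition (c) of Theorem~\ref{th1}. This was excluded. Hence $\alpha<n/\kappa\le n/2$.

Fix $\beta\in(\alpha,n/2)$ and put $\Phi_r(z)=\Phi(z/r)/b(r)$. By Lemma~\ref{comp} and Potter's bounds, $\Phi_r(z)\le Cz^\beta$ for $z\ge1$ and large $r$. By \eqref{bessel},
\[
\frac{B(rt)}{b(r)}=\int Y(tz)\dd\Phi_r(z),\qquad\int_{z>M}|Y(tz)|\dd\Phi_r(z)\le Ct^{-n/2}M^{\beta-n/2},\quad M\ge1 .
\]
So the functions $B(r\,\cdot)/b(r)$ are bounded by $C\max(1,t^{-\beta})$ and are equicontinuous on compact subsets of $(0,\infty)$. Every limit point $B_\infty$ is continuous and satisfies $B_\infty^\kappa(t)=c_0\rho\,t^{-\kappa\alpha}$. Therefore $B_\infty(t)=\pm(c_0\rho)^{1/\kappa}t^{-\alpha}$, with a constant sign. The sign is plus, because positive definiteness gives $\int_0^\infty B(rt)e^{-t^2/2}t^n\dd t\ge0$. Consequently $B(r)\sim(c_0\rho)^{1/\kappa}b(r)$, and $B$ varies regularly with index $-\alpha$.
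\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
The condition on $K$, together with $K(0)\neq0$, means that $A>0$ on $[0,\infty)$. Suppose that it holds. Then $v_1(r)>0$, and $v_1(r)\ge c_M\Phi(M/r)$ for every $M$. Write $G=C_1H_1+G_*$. If $G_*=0$, then $X_r$ is Gaussian. Otherwise let $\kappa\ge2$ now denote the rank of $G_*$, and define $\gamma$ with this $\kappa$.

Consider any sequence $r\to\infty$. If it is diffuse, Lemma~\ref{clt} for $G_*$, with $\zeta_r=X_{r,1}/\sqrt{v_1}$, shows that $X_r/\sqrt{\Var X_r}$ tends to $\mathcal N(0,1)$. If not, then for some $M$ and along a subsequence,
\[
\gamma(r)\le C\Phi(M/r)^\kappa=o(v_1(r)).
\]
By \eqref{upper} the first chaos then dominates. Thus every sequence has a subsequence along which $X_r/\sqrt{\Var X_r}$ tends to $\mathcal N(0,1)$, which proves asymptotic normality.

Now suppose that $A(u_0)=0$ for some $u_0>0$. Take $G=H_1+H_2$. Let $\Phi$ have atoms of mass $m_k=c\,2^{-3^k}$ at points $z_k\downarrow0$, so that $\sum_{j>k}m_j=o(m_k^2)$. By dominated convergence, the $z_k$ can be chosen successively so that
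\[
\iint|Y(u\|x-y\|)|\,|\mu|(\mathrm dx)|\mu|(\mathrm dy)\le m_k^3\qquad\text{for all }u\ge u_0z_{k-1}/z_k .
\]
At $r=u_0/z_k$ the $k$th atom does not contribute to $v_1$. Hence $v_1(r)=o(m_k^2)$, while $v_2(r)\le Cm_k^2$. Lemma~\ref{low}(i), with $\kappa=2$ and $M=u_0$, gives $\Theta(r)\ge cm_k^2$. So the second chaos dominates. As at the end of the proof of Theorem~\ref{th1}, $\hat a_r$ is not asymptotically normal.

Finally, let $\Gamma=S(1)$, let $h=\sum_\ell h_\ell$ be the expansion in spherical harmonics, and let $\nu=(d-2)/2$. By the Funk--Hecke formula,
\[
A(u)=c\,u^{-2\nu}\sum_{\ell\ge0}\|h_\ell\|_2^2\,J_{\nu+\ell}^2(u),\qquad h_0\ne0 .
\]
If $h$ is constant, $A$ vanishes at the zeros of $J_\nu$. Otherwise a zero of $A$ is a common positive zero of $J_\nu$ and $J_{\nu+\ell}$ for some $\ell\ge1$. By the recurrence relations, such a number is algebraic. But Siegel's theorem states that the non-zero zeros of $J_\nu$ are transcendental for rational $\nu$; see \cite[Section 15.28]{Wat}. So $A$ has no zeros.
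\end{proof}

\section{Examples}\label{sec4}

\begin{example}
Let $\kappa\ge2$ and $\Phi(z)=O(z^{n/\kappa})$ as $z\to0$. Then $r^n\Phi(1/r)^\kappa$ is bounded, so either $D$ is bounded or condition (c) holds. Hence the LSE is asymptotically normal, whatever the spectrum is away from zero. Theorem~\ref{th3} shows that the exponent $n/\kappa$ cannot be lowered. The Cauchy field simulated in \cite{AOV} has $d=3$, $\kappa=2$ and $\alpha=2/3$, and \eqref{nclt} gives its limits on both the sphere and the cube.
\end{example}

\begin{example}
For the Bessel field $B=Y$ and $\kappa=2$ we have $D(r)\sim c\log r$. The LSE is asymptotically normal with the rate $(r^n/\log r)^{1/2}$. On solid balls, the analogue of $D$ is $\int_0^rY^2(t)t^{d-1}\dd t\sim cr$, and yet the central limit theorem holds for $G=H_2$ by \cite{MN}. So the equivalence of (a) and (b) in Theorem~\ref{th1} fails for solid bodies.
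\end{example}

\begin{example}
For $\kappa\ge3$, condition (d) depends only on $\Phi$ near zero, up to a constant factor. This is false for asymptotic normality when $\kappa=2$. Let
\[
B_0(t)=c\sum_{k\ge1}k!\,s_k^{-n/2}e^{-t^2/s_k^2},\qquad\log s_k=((k+1)!)^3,\qquad B_0(0)=1 .
\]
Minkowski's inequality gives $D(s_k)\le C(k!)^2$, while $D(2s_k)-D(s_k)\ge c(k!)^2$. So the LSE is not asymptotically normal. Also $D(r)=o(\log r)$. For the covariance $(B_0+Y)/2$, the triangle inequality in $L_2(t^{n-1}\dd t)$ therefore gives $D(r)\sim c\log r$, and the LSE is asymptotically normal. The two spectral measures are proportional on $\{\|\lambda\|<1\}$.
\end{example}

\section{Directions for future research}\label{sec5}

The necessity part of Theorem~\ref{th3} uses convergence for all polynomial regressors. We do not know whether a non-Gaussian limit for one regressor, such as the sample mean on the sphere, already forces regular variation of $B$.

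Theorem~\ref{th4} requires a regressor with non-zero mean. For rank one and $\int_\Gamma h\dd\sigma=0$, the first chaos can also be small at low frequencies, and we have no criterion.

Our results concern limit laws and the order of the error. Rates of convergence in the Kolmogorov metric for arbitrary isotropic fields are not considered here. The proofs rely on isotropy in the ambient space, and it would be of interest to know how far this can be weakened.

\end{document}
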